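\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Maximin Phase Transition of Message Passing for Block Sparse Signals of Every Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Gaussian measurements approximate message passing (AMP) needs to recover a block sparse signal whose nonzero blocks have an unknown distribution. Taeb, Maleki, Studer, and Baraniuk found the leading term of the optimal phase transition when the block size $B$ is fixed and the undersampling ratio $\delta$ tends to zero. We determine this transition, and also its distance from the information theoretic limit, with a relative error that is exponentially small in $B+\log(1/\delta)$, uniformly in both parameters. Explicit formulas follow. They give the advantage of the optimal AMP over group LASSO, locate a critical block size near $2\log(1/\delta)/(1-\log2)$, and give the exponentially small gap to the information theoretic limit beyond that size up to a power of $B$.
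\end{abstract}

\section{Introduction}

In compressed sensing one observes $\by=A\bx$, where $A$ is a random $n\times N$ matrix with $n<N$, and seeks to reconstruct a vector $\bx$ that has only $k$ nonzero entries. The vector is \emph{block sparse} if these entries fill a few blocks of a known partition into blocks of size $B$. The standard decoder for such signals is group LASSO \cite{YL}. When the dimensions grow with $\delta=n/N$ and $\rho=k/n$ fixed, it succeeds below a curve $\rho^L(\delta)$, its phase transition (PT), and fails above it \cite{Sto,DJM}. This curve lies well below the information theoretic limit $\rho=1$.

Approximate message passing (AMP) \cite{DMM} can be run with an arbitrary thresholding function on the blocks. Let $\rho^*(\delta)$ be the best PT that such a function can guarantee for all signal distributions. Two limits of $\rho^*$ are known. For fixed $\delta$ and $B\to\infty$, Donoho, Johnstone, and Montanari \cite{DJM} used James--Stein shrinkage to obtain $1-\rho^*=O(1/B)$; Dey and Donoho \cite{DD} have carried this approach over to multiple measurement vectors. For fixed $B$ and $\delta\to0$, Taeb, Maleki, Studer, and Baraniuk \cite{TMSB} showed that
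\begin{equation}\label{eq:old}
\rho^*(\delta)\sim\rho^L(\delta)\sim\frac{B}{2\log(1/\delta)},
\end{equation}
extending the scalar case in \cite{DMM}. More is known about the underlying denoising problem when $B=1$. Johnstone \cite{J94} gave a partial asymptotic expansion of the sparse minimax risk and showed that $\ell_1$ estimation is not second-order minimax. Guo, Weng, and Maleki \cite{GWM} obtained second-order results under constraints on the signal strength.

In this paper we treat all pairs $(B,\delta)$ for which $B+\log(1/\delta)$ is large. We prove that a maximization over two real parameters gives both $\rho^*$ and $1-\rho^*$ up to a relative error that is exponentially small in $B+\log(1/\delta)$. For fixed $B$, this replaces the $o(1)$ error in \eqref{eq:old} by a power of $\delta$. For fixed $\delta$, it replaces the bound $O(1/B)$ by the exact asymptotic behavior of $1-\rho^*$. The same theorem covers everything in between, including the critical block size at which AMP reaches the information theoretic limit.

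\section{Background}

\subsection{Notation}

The entries of $A$ are i.i.d.\ $N(0,1/n)$. The blocks $\bx_B\in\R^B$ of the signal are i.i.d.\ with law $(1-\epsilon)\delta_0+\epsilon G$, where $\epsilon=\rho\delta$, $\delta_0$ is the point mass at the origin, and $G$ is any distribution with finite second moment. The limit $N\to\infty$ is taken first. We put
\[
L=\log(1/\delta),\qquad K=B+L .
\]
The vector $\bz_B$ is standard Gaussian in $\R^B$. The standard normal density and upper tail are $\phi$ and $Q$, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed, and \emph{large} means larger than an absolute constant. In particular, none of these depend on $B$.

For $v\ge0$, let $\PP_v$ and $\E_v$ refer to the observation $\by_B=\bx_B+\bz_B$ with $\bx_B$ uniform on the sphere $\|\bx_B\|_2^2=v$. We write $S=\|\by_B\|_2^2$ and
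\[
R_\eta(v)=\E_v\|\eta(\by_B)-\bx_B\|_2^2 .
\]
A function $\eta$ is \emph{radial} if $\eta(\by_B)=\gamma(S)\by_B$ for a scalar function $\gamma$. Its risk then equals $R_\eta(v)$ at every point of the sphere.

\subsection{Group LASSO and approximate message passing (AMP)}

Group LASSO minimizes the sum of the Euclidean norms of the blocks subject to $\by=A\bx$. AMP is the iteration
\[
\bx^{t+1}=\bar\eta(\bx^t+A^*\bz^t,m_t),\qquad \bz^t=\by-A\bx^t+\mathbf c^t,
\]
in which $\mathbf c^t$ is the Onsager correction and the measurable thresholding function $\bar\eta(\cdot,m)$ acts on each block separately. The effective noise variance $m_t$ follows the \emph{state evolution}
\begin{equation}\label{eq:se}
m_{t+1}=\frac1{\delta B}\,\E\big\|\bx_B-\bar\eta(\bx_B+\sqrt{m_t}\,\bz_B,m_t)\big\|_2^2 .
\end{equation}
As in \cite{TMSB}, we define the performance of AMP through \eqref{eq:se}. For Lipschitz thresholding functions, such as the one constructed below, the validity of state evolution is established in \cite{BMN}.

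\subsection{Phase transition}

We say that $\bar\eta$ \emph{succeeds} at $(\delta,\epsilon,G)$ if $m_t\to0$ for every $m_0>0$. Its PT $\rho^{\bar\eta}(\delta,G)$ is the supremum of those $\rho\in[0,1/\delta]$ for which it succeeds at every $\epsilon\in(0,\rho\delta)$. The PT of group LASSO is that of optimally tuned block soft thresholding. It is given by \cite[Section 3.1]{DJM}, \cite[Lemma 4.1]{TMSB}
\begin{equation}\label{eq:lasso}
\rho^L(\delta)=\sup_{\tau>0}\frac{B-e(\tau)/\delta}{B+\tau^2-e(\tau)},\qquad e(\tau)=\E(\|\bz_B\|_2-\tau)_+^2 .
\end{equation}
Note that $B/\rho$ is the number of measurements per nonzero block.

\section{Main results}

Our object is the maximin PT of \cite{TMSB},
\[
\rho^*(\delta)=\sup_{\bar\eta}\inf_G\rho^{\bar\eta}(\delta,G).
\]
We compare it with the PT of a much smaller problem, in which $G$ puts part of its mass on one sphere and spreads the rest diffusely. The diffuse part costs a risk of $B$ per unit of mass. For $q,v,u>0$, define
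\begin{equation}\label{eq:D}
b(q,v)=\inf_\eta\{R_\eta(0)+qR_\eta(v)\},\qquad D(u)=\sup_{0<q\le u,\ v>0}\{b(q,v)-qB\}.
\end{equation}
The function $b$ is an explicit one-dimensional integral; see \eqref{eq:J}. Let $\epsilon^\circ\in(0,1)$ be the solution of
\begin{equation}\label{eq:circ}
\epsilon+\frac{1-\epsilon}{B}\,D\Big(\frac{\epsilon}{1-\epsilon}\Big)=\delta ,
\end{equation}
which is unique by Lemma \ref{lem:circ}, and put $\rho^\circ(\delta)=\epsilon^\circ/\delta$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,K_0>0$ such that, for all $B\ge1$ and $\delta\in(0,1)$ with $K\ge K_0$, we have $c/K\le\rho^\circ(\delta)<1$ and
\[
e^{-CK}\le\frac{\rho^\circ(\delta)-\rho^*(\delta)}{1-\rho^\circ(\delta)}\le e^{-cK}.
\]
The resulting lower bound on $\rho^*$ is achieved by $\bar\eta(\by_B,m)=\sqrt m\,\hat\eta(\by_B/\sqrt m)$ with a radial Lipschitz function $\hat\eta$.
\end{theorem}

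Thus $\rho^*/\rho^\circ$ and $(1-\rho^*)/(1-\rho^\circ)$ both equal $1+O(e^{-cK})$. The left inequality shows that only the constant in this exponent can be improved. Up to an exponentially small correction, $\hat\eta$ is the Bayes estimator for the maximizer in \eqref{eq:D}, joined to the James--Stein estimator at large inputs.

To state explicit formulas, let
\[
I(x)=\frac12\Big(x-B\log\Big(1+\frac xB\Big)\Big),\qquad x\ge0,
\]
let $\lambda(\cdot)$ be the inverse function of $I$, and set
\[
\Psi(\lambda)=\lambda-\min_{a\ge0}\Big\{a\sqrt{2B+4\lambda}+\frac{\lambda^2}{B+\lambda}\,Q(a)\Big\},\qquad \psi(\ell)=\Psi(\lambda(\ell)).
\]
If $\lambda\ge B/2$ is large, then, as shown in Section \ref{sec:proofs},
\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\lambda-\sqrt{(2B+4\lambda)\log\lambda}+O\big(\sqrt{\lambda/\log\lambda}\big).
\end{equation}

\begin{theorem}\label{thm:explicit}
{\rm (i)} Whenever $K$ is large,
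\[
\frac{B}{\rho^*(\delta)}=\max\{B,\psi(L)\}+O(\log K).
\]
{\rm (ii)} For large $B$, the equation $\psi(L_B)=B$ has a unique solution, and
\[
L_B=\frac{1-\log2}{2}\,B+\frac14\sqrt{6B\log B}+O\big(\sqrt{B/\log B}\big).
\]
For every $\delta\in[e^{-L_B},1)$,
\[
1-\rho^*(\delta)=\frac{1-\delta}{\delta}\exp\big(-L_B+O(\log B)\big).
\]
\end{theorem}

For comparison, we evaluate \eqref{eq:lasso} to the same accuracy, in a range that includes the critical block size.

\begin{theorem}\label{thm:lasso}
If $L$ is large and $B\le20L$, then
\[
\frac{B}{\rho^L(\delta)}=\lambda(L)+2B+O(\log L).
\]
\end{theorem}

Together these results describe three regimes.

\emph{Small blocks.} As $\delta\to0$, the relations \eqref{eq:old} hold if and only if $B=o(L)$. For every fixed $B$,
\[
\frac{\rho^*(\delta)}{\rho^L(\delta)}=1+(1+o(1))\sqrt{\frac{2\log L}{L}},
\]
so block soft thresholding is optimal only to first order. For $B=1$ this agrees with the second-order denoising results in \cite{J94,GWM}.

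\emph{Logarithmic blocks.} Let $\delta\to0$ and $B/L\to\beta\in(0,\infty)$, and let $x>0$ solve $x-\log(1+x)=2/\beta$. An equation of this type also sets the threshold in wavelet block thresholding \cite{Cai}. Then $\rho^*\to\min(1,1/x)$. Hence AMP reaches the information theoretic limit exactly when $\beta\ge2/(1-\log2)\approx6.52$. At this critical value, $\rho^L\to1/3$.

\emph{Large blocks.} Once $L_B\ge L$, the gap $1-\rho^*$ decays exponentially in $B$. An upper bound with the leading exponent $(1-\log2)B/2$ can already be read off from the positive-part James--Stein estimator with the doubled constant $2(B-2)$, which is minimax \cite{Bar}. Theorem \ref{thm:explicit} shows that no thresholding function improves this leading exponent, and that the best one gains a further factor $\exp(-(1+o(1))\sqrt{6B\log B}/4)$.

All three theorems are asymptotic; we have not computed the absolute constants.

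\section{Proofs of the main results}\label{sec:proofs}

We begin with the short proof of Theorem \ref{thm:lasso}, then prove Theorem \ref{thm:main}, and finally deduce Theorem \ref{thm:explicit}. Several ideas are borrowed. The link between PTs and minimax denoising is from \cite{DMM,DJM}, and the spherical prior is that of \cite{TMSB}. The tradeoff between the risk at the origin and the maximum risk was studied by Bickel \cite{Bic}. Counting sign changes to locate the maximum of a risk function is a method of Karlin \cite{Kar}, used for a bounded normal mean by Casella and Strawderman \cite{CS}.

We first collect some facts used throughout. Since $I'(x)=x/(2(B+x))$, the function $I$ is convex, and
\begin{equation}\label{eq:I}
I(x)\ge\frac{x^2}{4(B+x)},\qquad \frac16\le I'\le\frac12\ \text{ on }[B/2,\infty),\qquad 2\ell\le\lambda(\ell)\le B+4\ell .
\end{equation}
Under $\PP_v$, the variable $S$ is noncentral chi-square with mean $B+v$ and variance $\sigma_v^2=2B+4v$. Chernoff's bound and \cite[Lemma 8.1]{Bir} give, for $x\ge0$,
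\begin{gather}
\PP_0\{S\ge B+x\}\le e^{-I(x)},\label{eq:chern}\\
\PP_v\{S\le B+v-\sigma_v\sqrt{2x}\}\le e^{-x},\qquad
\PP_v\{S\ge B+v+\sigma_v\sqrt{2x}+2x\}\le e^{-x}.\label{eq:birge}
\end{gather}
We also use the following form of Cram\'er's theorem \cite[Lemma 2.3]{SS}. If $X$ has mean $0$, variance $1$, and $j$th cumulant at most $j!/\Delta^{j-2}$ in absolute value for all $j\ge3$, with $\Delta$ large, then $\PP\{\pm X>a\}=Q(a)(1+O((1+a^3)/\Delta))$ for $0\le a\le\Delta^{1/3}$. The $j$th cumulant of $S$ is $2^{j-1}(j-1)!(B+jv)\le2^{j-2}j!\,\sigma_v^2$, so we may take $\Delta=\sigma_v/2$. Passing to complements when $a<0$, we get, for large $\sigma_v$ and $|a|\le\sigma_v^{1/4}$,
\begin{equation}\label{eq:cramer}
\PP_v\{\pm(S-B-v)>a\sigma_v\}=Q(a)\big(1+O((1+|a|^3)/\sigma_v)\big).
\end{equation}

Whenever a large number $\lambda\ge B/2$ is under discussion, we write
\[
T=B+\lambda,\qquad H=\lambda^2/T,\qquad \sigma=\sqrt{2B+4\lambda},\qquad \omega=\sqrt{\lambda\log\lambda}.
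\]
Then $\lambda\le T\le3\lambda$, $\lambda/3\le H\le\lambda$, and $4\lambda\le\sigma^2\le8\lambda$. The function $\sigma a+HQ(a)$ is convex for $a\ge0$, and its minimizer $a_*$ satisfies
\begin{equation}\label{eq:astar}
\phi(a_*)=\sigma/H,\qquad a_*^2=\log\lambda+O(1),\qquad HQ(a_*)\le\sigma/a_* .
\end{equation}
This proves \eqref{eq:Psi}. Moreover, $\Psi'(\lambda)=1-2a_*/\sigma-(1-B^2/T^2)Q(a_*)\in[1/2,1]$, so
\begin{equation}\label{eq:slope}
1\le\psi'(\ell)\le6\qquad\text{if $\lambda(\ell)\ge B/2$ is large.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:lasso}}

Let $\lambda=\lambda(L)$, so that $e^{-I(\lambda)}=\delta$. Since $I(B/2)<B/20\le L$, we have $\lambda\ge B/2$, and $2L\le\lambda\le24L$ by \eqref{eq:I}.

For $\tau^2=T+6\log\lambda$, the bounds \eqref{eq:I} and \eqref{eq:chern} give
\[
e(\tau)\le\int_{\tau^2}^\infty\PP_0\{S>s\}\,ds\le6e^{-I(\tau^2-B)}\le6\delta/\lambda .
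\]
Inserting this $\tau$ in \eqref{eq:lasso} yields $B/\rho^L\le B+T+O(\log\lambda)$.

For the converse, let $f$ be the density of $S$ under $\PP_0$. By Stirling's formula, $f(B+x)=f(B)\frac{B}{B+x}e^{-I(x)}\ge ce^{-I(x)}/(B+x)$. Put $\tau_0^2=T-30\log\lambda$. Since $I'\ge1/7$ on $[\lambda-30\log\lambda,\lambda]$,
\[
e(\tau_0)\ge\frac c\lambda\,\PP_0\{\tau_0^2+1\le S\le\tau_0^2+2\}\ge c\,\delta\lambda^{30/7-2}>\delta B .
\]
A positive numerator in \eqref{eq:lasso} therefore requires $\tau>\tau_0$ and $e(\tau)<\delta B\le1$. Hence $B/\rho^L\ge B+\tau_0^2-1$, which completes the proof.

\subsection{Proof of Theorem \ref{thm:main}}

We locate the maximizer in \eqref{eq:D}, and then modify its Bayes estimator so that no signal has a larger risk than the maximizing sphere had before. The modification raises the risk at the origin by an exponentially small fraction of $D(u)$.

\subsubsection{The Bayes estimator for one sphere}

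If $\theta$ is uniform on the unit sphere of $\R^B$, then $\E e^{t\theta_1}=F(t^2)$, where
\[
F(z)=\sum_{j\ge0}f_jz^j,\qquad f_j=\frac{\Gamma(B/2)}{4^j\,j!\,\Gamma(B/2+j)} .
\]
The likelihood ratio of $\by_B$ under $\PP_v$ against $\PP_0$ is therefore $\Lambda_v(S)$, and the posterior mean under $\PP_v$ is $g_v(S)\by_B$, where
\[
\Lambda_v(s)=e^{-v/2}F(vs),\qquad g(s)=g_v(s)=2\,\partial_s\log\Lambda_v(s).
\]
The infimum defining $b(q,v)$ is attained by the Bayes estimator
\[
\eta_{q,v}(\by_B)=w(S)g(S)\by_B,\qquad w=\frac{q\Lambda_v}{1+q\Lambda_v},\qquad w'=\tfrac12w(1-w)g .
\]
It is Lipschitz, because its Jacobian is the posterior covariance. With $J=b/q$, we obtain
\begin{equation}\label{eq:J}
J(q,v)=v-\E_v[wg^2S],\qquad R_{\eta_{q,v}}(0)=q\,\E_v[w(1-w)g^2S]\le q\,(v-J(q,v)).
\end{equation}
The next lemma contains Bessel ratio inequalities of the kind found by Amos \cite{Amo}.

\begin{lemma}\label{lem:g}
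Let $v>0$.

{\rm (a)} We have $g>0$ and $-g\le2sg'=v-Bg-sg^2\le0$. Consequently $sg^2\le v$, $0\le(sg^2)'\le g^2$, and $g/2\le(sg)'\le g$.

{\rm (b)} If $v'>v$, then $\Lambda_{v'}/\Lambda_v$ is increasing in $s$.

{\rm (c)} $0\le g(B+v)-\frac v{B+v}\le\frac1{B+v}$ and $0\le\log\Lambda_v(B+v)-I(v)\le\log(1+\frac vB)$.
\end{lemma}

\begin{proof}
Put $\kappa=2F'/F$, so that $g_v(s)=v\kappa(vs)$. Since $2(j+1)f_{j+1}=f_j/(B+2j)$, the number $\kappa(z)$ is the mean of $1/(B+2j)$ under the weights $f_jz^j/F(z)$. Thus $0<\kappa\le1/B$ and $z\kappa'=\mathrm{Cov}(j,1/(B+2j))\le0$. Convexity of $\log F(t^2)$ in $t$ gives $\kappa+2z\kappa'\ge0$. The equation $4zF''+2BF'=F$ gives $2z\kappa'=1-B\kappa-z\kappa^2$. This proves (a). Since $z\kappa(z)$ is increasing, $g_v(s)$ increases with $v$, which proves (b).

For (c), take $z=v(B+v)$. By the above, $1\le z\kappa^2+B\kappa\le1+\kappa$ and $z\kappa^2\le1$. The convex increasing function $x\mapsto zx^2+Bx$ on $[0,\infty)$ has value $1$ and slope $B+2v$ at $x=1/(B+v)$. Therefore
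\[
0\le(B+2v)\Big(\kappa-\frac1{B+v}\Big)\le\kappa\le\min\Big(\frac1B,\frac1v\Big)\le\frac2{B+v}.
\]
This gives the first claim. The second expression in this chain is twice the derivative of $\log\Lambda_v(B+v)-I(v)$ with respect to $v$, and integrating from $0$ gives the other claim.
\end{proof}

Call $(q,v)$ \emph{regular} if $q=e^{-I(\lambda)}$ for a large $\lambda\ge B/2$, and $|v-\lambda|\le20\omega$.

\begin{lemma}\label{lem:local}
For a regular pair and $s\in[T/2,2T]$,
\[
c\le g(s)\le C,\qquad g(s)=\frac\lambda T+O\Big(\frac{|s-T|+\omega}{\lambda}\Big),\qquad \log(q\Lambda_v(T))=O(\log\lambda).
\]
Moreover, $w(s)\le\lambda^{-2}$ for all $s\le T-C\log\lambda$, and $w(s)\ge1-\lambda^{-2}$ for all $s\ge T+C\log\lambda$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:g} gives $g(B+v)=\lambda/T+O(\omega/\lambda)$ and $|g'|\le g/(2s)$. The first two claims follow. Next,
\[
\log(q\Lambda_v(T))=\big(I(v)-I(\lambda)\big)+\frac12\int_{B+v}^Tg(s)\,ds+O(\log\lambda).
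\]
The first term is $\frac{\lambda}{2T}(v-\lambda)+O(\omega^2/\lambda)$, and the second is $\frac\lambda{2T}(\lambda-v)+O(\omega^2/\lambda)$. This proves the third claim. The bounds on $w$ follow because $\log(q\Lambda_v)$ is increasing, with slope $g/2\ge c$ on $[T/2,2T]$.
\end{proof}

\subsubsection{The least favorable sphere}

\begin{lemma}\label{lem:sphere}
Let $q>0$, $\ell=\log_+(1/q)$, and $\lambda=\lambda(\ell)$, and suppose that $B+\ell$ is large.

{\rm (a)} If $J(q,v)\ge B$, then $\lambda\ge B/2$ and $B\le v\le\lambda+20\omega\le2\lambda$.

{\rm (b)} If $\lambda\ge B/2$, then $\sup_{0<v\le\lambda+20\omega}J(q,v)=\psi(\ell)+O(\log\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:I}, $\lambda$ is large as soon as $\lambda\ge B/2$.

(a) Since $J\le v$, we have $v\ge B$, and we may assume that $x=v-\lambda>0$. Put $W=B+v$, which is large. The quantity $v-\E_v[g^2S]$ is the Bayes risk of the sphere, so it is at most the risk $Bv/W\le B-1/W$ of the linear estimator $(v/W)\by_B$. Using $sg^2\le v$, we get
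\[
J\le B-1/W+W\,\E_v[1-w].
\]
Since $\Lambda_v(1-w)\le1/q\le e^{I(\lambda)}$,
\[
\E_v[1-w]\le\PP_v\{S\le W-x/2\}+e^{I(\lambda)}\PP_0\{S>B+\lambda+x/2\}\le2e^{-x^2/(32W)} .
\]
Here we used \eqref{eq:birge}, \eqref{eq:chern}, and $I(\lambda+x/2)-I(\lambda)\ge I(x/2)\ge x^2/(16W)$. Hence $J\ge B$ forces $x^2\le32W\log(2W^2)$. As $v\ge W/2\ge B$, it follows that $\lambda\ge W/3\ge B/2$ and $x\le20\omega$.

(b) If $v<\lambda-20\omega$, then $J\le v<\Psi(\lambda)$ by \eqref{eq:Psi}. The remaining pairs are regular. Write $v=\lambda-a\sigma$, where $|a|\le20\omega/\sigma$, a bound that lies between $7\sqrt{\log\lambda}$ and $10\sqrt{\log\lambda}$.

By \eqref{eq:birge}, $|S-T|\le C\omega$ outside an event of $\PP_v$-probability at most $\lambda^{-2}$. Where this bound holds, $g^2S=H(1+O(\omega/\lambda))$ by Lemma \ref{lem:local}, and everywhere $g^2S\le v$. The same lemma places $\E_v[w]$, up to an error $\lambda^{-2}$, between the two probabilities $\PP_v\{S>T\pm C\log\lambda\}$. After standardization, both cutoffs equal $a+O(\lambda^{-1/2}\log\lambda)$. Using \eqref{eq:cramer} and $|(\log Q)'(a)|\le1+|a|$, we conclude that
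\[
J(q,v)=\lambda-\sigma a-HQ(a)(1+O(\xi))+O(1),\qquad \xi=\lambda^{-1/2}\log^{3/2}\lambda .
\]
For $a<0$ this is at most $\lambda+20\omega-H/3<\Psi(\lambda)$. For $a\ge0$, consider $\min_{a\ge0}\{\sigma a+\tilde HQ(a)\}$ with $\tilde H=H(1+O(\xi))$. As in \eqref{eq:astar}, the minimizer is $(1+o(1))\sqrt{\log\lambda}$, which lies in our range, and the derivative of the minimum with respect to $\log\tilde H$ is $O(\sigma/\sqrt{\log\lambda})$. Replacing $\tilde H$ by $H$ thus changes the minimum by $O(\log\lambda)$.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that $K_u=B+\log_+(1/u)$ is large. The supremum $D(u)$ is attained at a regular pair $(q,v)$, whose parameter $\lambda$ satisfies $K_u/3\le\lambda\le13K_u$. With $\eta=\eta_{q,v}$ and $r=R_\eta(v)$,
\begin{gather}
R_\eta'(v)=0,\qquad r\ge B,\qquad D(u)=R_\eta(0)+u(r-B),\label{eq:kkt}\\
\lambda-26\omega\le r\le\lambda-\omega,\qquad q\lambda^{-C}\le D(u)\le e^{-c\lambda}.\label{eq:sizes}
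\end{gather}
\end{lemma}

\begin{proof}
Lemma \ref{lem:sphere} applies to all $q\le u$. Part (b) with $q=e^{-2K_u}$, for which $\lambda\ge4K_u$, shows that $D(u)\ge e^{-2K_u}$. By part (a), any pair with $b(q,v)>qB$ satisfies
\begin{equation}\label{eq:crude}
B\le v\le2\lambda,\qquad b(q,v)-qB\le2q\lambda\le2e^{-\ell}(B+4\ell),
\end{equation}
where $\ell=\log(1/q)>0$ and $\lambda=\lambda(\ell)\ge B/2$. The supremum may therefore be restricted to a compact set, so it is attained. At a maximizer, \eqref{eq:crude} forces $\ell\le3K_u$, and hence $\lambda\le13K_u$. Also $\lambda\ge\max(B/2,2\log_+(1/u))\ge K_u/3$.

Since $v$ maximizes $J(q,\cdot)$, Lemma \ref{lem:sphere} and \eqref{eq:Psi} give
\[
B<J(q,v)=\psi(\ell)+O(\log\lambda)\in[\lambda-3\omega,\lambda-\omega].
\]
As $J\le v\le\lambda+20\omega$, the pair is regular. By \eqref{eq:J}, $r=J-R_\eta(0)/q$ lies in $[2J-v,J]$, which gives the bounds on $r$. By \eqref{eq:slope} and Lemma \ref{lem:sphere}(b), $\sup_{v'}J(q\lambda^{-C},v')\ge B+1$ for a suitable $C$, so $D(u)\ge q\lambda^{-C}$. The upper bound on $D(u)$ follows from \eqref{eq:crude} and $\ell=I(\lambda)\ge\lambda/12$.

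Finally, the function $(q',v')\mapsto R_\eta(0)+q'R_\eta(v')-b(q',v')$ is nonnegative on $(0,\infty)^2$ and vanishes at $(q,v)$. Its terms are differentiable by dominated convergence. Hence $\partial_qb=r$ and $\partial_vb=qR'_\eta(v)$ at $(q,v)$. Maximality gives $R_\eta'(v)=0$ and $r\ge B$, with $r=B$ if $q<u$. In either case $q(r-B)=u(r-B)$, and \eqref{eq:kkt} follows.
\end{proof}

\begin{lemma}\label{lem:circ}
Equation \eqref{eq:circ} has a unique solution. If $K$ is large and $u^\circ=\epsilon^\circ/(1-\epsilon^\circ)$, then $c/K\le\rho^\circ<1$ and
\[
\log_+(1/u^\circ)=L+O(\log K),\qquad B/\rho^\circ=\max\{B,\psi(L)\}+O(\log K).
\]
\end{lemma}

\begin{proof}
In terms of $u=\epsilon/(1-\epsilon)$, the equation reads $(1-\delta)u+D(u)/B=\delta$. The function $D$ is nonnegative and nondecreasing, and the identity estimator shows that $D\le B$. For $0<\vartheta\le1$ we have $b(\vartheta q,v)\ge\vartheta b(q,v)$, and so $D(\vartheta u)\ge\vartheta D(u)$. Thus $D$ is continuous, and $D(0+)=0$ by Lemma \ref{lem:max}. A unique solution exists, and $\epsilon^\circ\le\delta$.

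Put $\ell=\log_+(1/u^\circ)$. Then $0\le\log(1/\epsilon^\circ)-\ell\le\log2$, so $B+\ell$ is large. In particular $D(u^\circ)>0$ and $\rho^\circ<1$. Let $p=(\psi-B)_+$. This function vanishes where $\lambda(\cdot)\le B$. By \eqref{eq:slope}, it is therefore nondecreasing and $6$-Lipschitz on the set of $\ell'\ge0$ with $B+\ell'$ large. On that set, Lemma \ref{lem:sphere} gives
\[
\sup_v\,(J(q,v)-B)_+=p(\ell')+O(\log(B+\ell')),\qquad \ell'=\log_+(1/q).
\]
For $q=u^\circ e^{-x}$ with $x\ge0$, we have $\ell\le\ell'\le\ell+x$. This $q$ contributes at most $e^{-x}(p(\ell)+6x+C\log(B+\ell+x))$ to the supremum $D(u^\circ)/u^\circ$. Taking $x=0$ for the lower bound, we obtain from \eqref{eq:circ}
\[
B/\rho^\circ=B+D(u^\circ)/u^\circ=B+p(\ell)+O(\log(B+\ell)).
\]
Hence $1\le1/\rho^\circ\le C(B+\ell)$. Since $\log(1/\epsilon^\circ)=L+\log(1/\rho^\circ)$, this gives $\ell=L+O(\log K)$ and $\rho^\circ\ge c/K$. The last claim follows because $p$ is Lipschitz.
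\end{proof}

\subsubsection{A matching thresholding function}

In this subsection, $u,q,v,\lambda,\eta,r$ are as in Lemma \ref{lem:max}. By Stein's identity \cite{Ste}, a Lipschitz estimator $\gamma(S)\by_B$ has risk $\E_{v'}[U_\gamma(S)]$ at every $v'\ge0$, where
\begin{equation}\label{eq:sure}
U_\gamma(s)=s(1-\gamma)^2+2B\gamma+4s\gamma'-B .
\end{equation}
For the James--Stein factor $\gamma_{\rm JS}(s)=1-(B-2)/s$, this expression equals $B-(B-2)^2/s$, which is at most $B$. We use $\gamma_{\rm JS}$ only away from the origin, so $B=1$ and $B=2$ need no separate treatment. For $\gamma=wg$, Lemma \ref{lem:g}(a) turns \eqref{eq:sure} into
\begin{equation}\label{eq:U}
U(s)=s-B-2w\zeta-w^2sg^2,\qquad\text{where}\quad\zeta(s)=sg(s)-v=2v\,\partial_v\log\Lambda_v(s).
\end{equation}

Let $\alpha>0$ be a small absolute constant, fixed in the next proof, and put $s_0=(1+\alpha)T$ and $s_1=(1+2\alpha)T$. Let $\tilde\gamma$ be the continuous function that equals $wg$ on $[0,s_0]$, is affine on $[s_0,s_1]$, and equals $\gamma_{\rm JS}$ on $[s_1,\infty)$. Write $\tilde\eta$ for the corresponding estimator, which is Lipschitz, and $\tilde U=U_{\tilde\gamma}$.

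\begin{lemma}\label{lem:sign}
There are points $s_\pm=T+O(\omega)$ with $s_+-s_-\ge1$ such that $\tilde U>r$ on $(s_-,s_+)$ and $\tilde U\le r$ almost everywhere else.
\end{lemma}

\begin{proof}
Let $t_1<t_2<t_3$ be the points where $w$ equals $\lambda^{-2}$, $\lambda^{-1/3}$, and $1/2$. By Lemma \ref{lem:local}, they are all $T+O(\log\lambda)$, and on $[t_1,t_3]$ we have $\zeta=O(\omega)$ and $sg^2=H+O(\omega)$. On $[T/2,s_0]$, the derivatives $\zeta'$ and $(sg^2)'$ are $O(1)$, so
\[
U'=1+O(w)-2w'(\zeta+wsg^2).
\]
We now compare $\tilde U$ with $r$ on six intervals, using the bounds on $r$ in \eqref{eq:sizes}.

\emph{On $[0,t_1]$}, we have $|\zeta|\le\sqrt{sv}+v=O(\lambda)$, and so $U=s-B+O(1/\lambda)$. In particular $U<r$ on $[0,T/2]$. On $[T/2,t_1]$, $U'=1+O(1/\lambda)>0$.

\emph{On $[t_1,t_2]$}, \eqref{eq:U} gives $U\ge\lambda-O(\lambda^{1/3})>r$.

\emph{On $[t_2,t_3]$}, we have $\zeta+wsg^2\ge c\lambda^{2/3}$ and $w'\ge c\lambda^{-1/3}$. Hence $U'<0$.

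\emph{On $[t_3,s_0]$}, we have $w\ge1/2$, and $\zeta$ and $sg^2$ are nondecreasing. Hence $U\le\lambda+\alpha T-H/4+O(\omega)$, which is less than $r$ if $\alpha<1/40$.

\emph{On $[s_0,s_1]$}, both endpoint values of $\tilde\gamma$ are $\lambda/T+O(\alpha)$. Here the implied constants do not depend on $\alpha$, provided that $\lambda$ is large in terms of $\alpha$. Thus $s\tilde\gamma'=O(1)$, and \eqref{eq:sure} gives
\[
\tilde U=B^2/T+2B\lambda/T-B+O(\alpha\lambda)=\lambda-H+O(\alpha\lambda).
\]
We fix $\alpha<1/40$ so small that this is at most $3\lambda/4$, which is less than $r$.

\emph{On $[s_1,\infty)$}, $\tilde U\le B\le r$ by \eqref{eq:kkt}.

So $\tilde U$ crosses the level $r$ upward at one point $s_-<t_1$, crosses it downward at one point $s_+\in(t_2,t_3)$, and never exceeds it again. Since $s_-=B+r+O(1)$, the claims on $s_\pm$ follow from \eqref{eq:sizes}.
\end{proof}

This sign pattern turns the local condition $R_\eta'(v)=0$ into a global bound.

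\begin{lemma}\label{lem:global}
There is an absolute constant $c_1>0$ such that $R_{\tilde\eta}(0)\le R_\eta(0)+qe^{-c_1\lambda}$ and
\[
R_{\tilde\eta}(v')\le r+e^{-c_1\lambda}\,\PP_{v'}\{S\le s_1\}\qquad\text{for all }v'\ge0 .
\]
\end{lemma}

\begin{proof}
The estimators $\tilde\eta$ and $\eta$ agree where $S\le s_0$. For $s>s_0$, we have $|\tilde\gamma|\le C$, $|U|+|\tilde U|+|\zeta|\le Cs$, and $q\Lambda_v\ge1$. By \eqref{eq:birge} and the Cauchy--Schwarz inequality, $\E_v[S^2;S>s_0]\le e^{-c\lambda}$. Therefore
\[
R_{\tilde\eta}(0)-R_\eta(0)\le C\,\E_0[S;S>s_0]\le Cq\,\E_v[S;S>s_0]\le Cqe^{-c\lambda}.
\]
Also $\E_v[U-r]=0$ and $\E_v[(U-r)\zeta]=2vR_\eta'(v)=0$, so
\begin{equation}\label{eq:moments}
\big|\E_v[\tilde U-r]\big|+\big|\E_v[(\tilde U-r)\zeta]\big|\le Ce^{-c\lambda}.
\end{equation}

By continuity, we may assume that $v'\notin\{0,v\}$. Put $h=\Lambda_{v'}/\Lambda_v$. As $\zeta$ is strictly increasing, there are $\beta_0,\beta_1$ such that $h=\beta_0+\beta_1\zeta$ at both $s_-$ and $s_+$. Consider the entire function
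\[
F(vs)\big(h(s)-\beta_0-\beta_1\zeta(s)\big)=\sum_{j\ge0}f_jv^j\Big[e^{(v-v')/2}\Big(\frac{v'}v\Big)^j-\beta_0-\beta_1(2j-v)\Big]s^j .
\]
The bracket is strictly convex in $j$. The coefficients thus change sign at most twice, and if they do so twice, the pattern is $+,-,+$. By Descartes' rule for power series \cite[Part V, Chapter 1]{PS}, the number of positive zeros, counted with multiplicity, is at most the number of sign changes. Hence $s_\pm$ are the only positive zeros, both are simple, and the function is positive for small $s>0$. It is therefore negative exactly on $(s_-,s_+)$. Lemma \ref{lem:sign} now gives $(\tilde U-r)(h-\beta_0-\beta_1\zeta)\le0$ almost everywhere, and \eqref{eq:moments} yields
\begin{equation}\label{eq:beta}
R_{\tilde\eta}(v')-r=\E_v[(\tilde U-r)h]\le C(|\beta_0|+|\beta_1|)e^{-c\lambda}.
\end{equation}

Since $\zeta(s_+)-\zeta(s_-)\ge c$ and $\zeta(s_\pm)=O(\lambda)$, we have $|\beta_0|+|\beta_1|\le C\lambda\max h(s_\pm)$. By \eqref{eq:cramer} and \eqref{eq:birge}, the events $\{S\le s_-\}$ and $\{s_+\le S\le s_1\}$ both have $\PP_v$-probability at least $\lambda^{-C}$. The function $h$ is monotone by Lemma \ref{lem:g}(b), so it is at least $\max h(s_\pm)$ on one of these events. Consequently
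\[
\PP_{v'}\{S\le s_1\}=\E_v[h;S\le s_1]\ge\lambda^{-C}\max h(s_\pm).
\]
Substituting in \eqref{eq:beta} proves the lemma.
\end{proof}

The excess over $r$ in Lemma \ref{lem:global} is tiny, but it is weighted by $u$, which can be exponentially larger than $D(u)$. We therefore remove it completely.

\begin{lemma}\label{lem:hat}
There is a radial Lipschitz function $\hat\eta$ such that
\[
\sup_{v'\ge0}R_{\hat\eta}(v')\le r,\qquad R_{\hat\eta}(0)+u(r-B)\le(1+e^{-c\lambda})D(u).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the continuous function that is $0$ up to $s_2=T-2\lambda^{2/3}$, is $1$ from $s_3=T-\lambda^{2/3}$ on, and is affine in between. Let $\eta_1$ be the radial estimator with factor $\gamma_1=\chi\gamma_{\rm JS}$. By \eqref{eq:sure},
\[
U_{\gamma_1}=s-B-\gamma_1\big(2(s-B)-s\gamma_1\big)+4s\gamma_1' .
\]
On $[s_2,s_3]$, we have $0\le s\gamma_1\le s-B+2\le2(s-B)$ and $s\gamma_1'=O(\lambda^{1/3})$. Hence $U_{\gamma_1}\le\lambda-\lambda^{2/3}+O(\lambda^{1/3})\le r-1$ for $s<s_3$. For $s>s_3$, $U_{\gamma_1}=B-(B-2)^2/s\le r$. The last bound improves to $r-1$ when $s\le s_1$: if $B\le\lambda/2$ then $B\le r-1$, and otherwise $(B-2)^2\ge s_1$. Thus
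\[
R_{\eta_1}(v')\le r-\PP_{v'}\{S\le s_1\}\qquad\text{for all }v'\ge0 .
\]
Lemma \ref{lem:local} gives $q\Lambda_v(s_2)\ge e^{-C\lambda^{2/3}}$, and so
\[
R_{\eta_1}(0)\le C\,\E_0[S;S>s_2]\le C\,\E_v[S]/\Lambda_v(s_2)\le qe^{C\lambda^{2/3}} .
\]
Put $\hat\eta=(1-\xi)\tilde\eta+\xi\eta_1$ with $\xi=e^{-c_1\lambda}$. Convexity of the loss and Lemma \ref{lem:global} give $R_{\hat\eta}(v')\le r$ for all $v'$, and $R_{\hat\eta}(0)\le R_\eta(0)+qe^{-c\lambda}$. The second claim follows from \eqref{eq:kkt} and $q\le\lambda^CD(u)$.
\end{proof}

In the other direction, a second sphere raises the Bayes risk by an exponentially small amount.

\begin{lemma}\label{lem:two}
Let $v'=16\lambda$ and $t=e^{-17\lambda}$. Then $t<q$, and every estimator $\eta'$ satisfies
\[
\mathcal R(\eta'):=R_{\eta'}(0)+(q-t)R_{\eta'}(v)+tR_{\eta'}(v')\ge b(q,v)+t .
\]
\end{lemma}

\begin{proof}
We have $q\ge e^{-\lambda/2}>t$. Since $\|\eta\|_2^2\le v\le2\lambda$, we get $R_\eta(v')\ge(4-\sqrt2)^2\lambda\ge r+2$, and so $\mathcal R(\eta)\ge b(q,v)+2t$. Let $\eta_t$ be the Bayes estimator minimizing $\mathcal R$, and put $M=1+(q-t)\Lambda_v+t\Lambda_{v'}\ge1$. Then $\mathcal R(\eta)-\mathcal R(\eta_t)=\E_0[M\|\eta_t-\eta\|_2^2]$, and
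\[
M(\eta_t-\eta)=t\big[\Lambda_{v'}(g_{v'}\by_B-\eta)-\Lambda_v(g_v\by_B-\eta)\big].
\]
The right side has norm at most $Ct\sqrt\lambda\,(\Lambda_v+\Lambda_{v'})$. Jensen's inequality gives $\E_0[\Lambda_v^2]\le e^v$, and likewise for $v'$. Hence $\mathcal R(\eta)-\mathcal R(\eta_t)\le Ct^2\lambda e^{16\lambda}\le t$.
\end{proof}

\subsubsection{From risks to the phase transition}

We apply the preceding lemmas with $u=u^\circ$. By Lemmas \ref{lem:max} and \ref{lem:circ}, $cK\le\lambda\le CK$. By \eqref{eq:circ}, $(1-\epsilon^\circ)D(u)=B(\delta-\epsilon^\circ)$.

Take $\bar\eta(\by_B,m)=\sqrt m\,\hat\eta(\by_B/\sqrt m)$. For every $G$, the state evolution satisfies
\[
m_{t+1}\le\frac{f(\epsilon)}{\delta B}\,m_t,\qquad f(\epsilon)=(1-\epsilon)R_{\hat\eta}(0)+\epsilon r .
\]
Lemma \ref{lem:hat} gives
\[
f(\epsilon^\circ)\le\epsilon^\circ B+(1-\epsilon^\circ)(1+e^{-c\lambda})D(u)=\delta B+e^{-c\lambda}B(\delta-\epsilon^\circ).
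\]
The slope of $f$ is at least $B/2$, because $r\ge B$ and $R_{\hat\eta}(0)\le2D(u)\le1/2$. So $f(\epsilon)<\delta B$, and $\bar\eta$ succeeds, whenever $\epsilon<\epsilon^\circ-2e^{-c\lambda}(\delta-\epsilon^\circ)$. This proves $\rho^\circ-\rho^*\le e^{-cK}(1-\rho^\circ)$.

For the converse, take $v'$ and $t$ from Lemma \ref{lem:two}. Let $G$ give weights $(q-t)/u$ and $t/u$ to the uniform distributions on the spheres of squared radii $v$ and $v'$, and weight $(u-q)/u$ to the law of $\sqrt\nu\,\bz_B$. The last component has Bayes risk $B\nu/(1+\nu)$. Let $\mu(\epsilon)$ be the Bayes risk of $(1-\epsilon)\delta_0+\epsilon G$ in noise of variance one. For $\nu$ sufficiently large, Lemma \ref{lem:two} gives
\[
\mu(\epsilon^\circ)\ge(1-\epsilon^\circ)\big(D(u)+uB+t/2\big)=B(\delta+2y),\qquad y=\frac{(1-\epsilon^\circ)t}{4B}\in(0,1/4].
\]
Since $\mu$ is concave and nonnegative, $\mu((1-y)\epsilon^\circ)\ge(1-y)(\delta+2y)B>\delta B$. The Bayes risk is nondecreasing in the noise variance. At $\epsilon=(1-y)\epsilon^\circ$, the state evolution started from any $m_0\ge1$ therefore stays in $[1,\infty]$, whatever $\bar\eta$ is. Thus $\rho^\circ-\rho^*\ge y\rho^\circ$. As $\rho^\circ\ge c/K$ and $1-\epsilon^\circ\ge1-\rho^\circ$, this is at least $e^{-CK}(1-\rho^\circ)$. Theorem \ref{thm:main} is proved.

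\subsection{Proof of Theorem \ref{thm:explicit}}

Theorem \ref{thm:main} gives $0\le B/\rho^*-B/\rho^\circ\le CK^3e^{-cK}$, so part (i) follows from Lemma \ref{lem:circ}.

For part (ii), note that $\Psi(\lambda)\le\lambda<B$ for $\lambda<B$, while $\Psi'\ge1/2$ on $[B/2,\infty)$. So $L_B$ exists and is unique. By \eqref{eq:Psi},
\[
\lambda(L_B)=B+\sqrt{6B\log B}+O\big(\sqrt{B/\log B}\big).
\]
The expansion of $L_B$ follows from $I(B)=(1-\log2)B/2$, $I'(B)=1/4$, and $0\le I''\le1/(2B)$.

Now let $L\le L_B$. Then $K\le2B$, and Lemma \ref{lem:circ} gives $\log_+(1/u^\circ)\le L_B+O(\log B)$. For a sufficiently large absolute constant $C$, the weight $q=e^{-L_B}B^{-C}$ is at most $u^\circ$. By \eqref{eq:slope} and Lemma \ref{lem:sphere}(b), it also satisfies $\sup_vJ(q,v)\ge B+1$. Hence $D(u^\circ)\ge e^{-L_B}B^{-C}$.

Conversely, if $J(q,v)>B$, then Lemma \ref{lem:sphere} and \eqref{eq:slope} force $\log(1/q)\ge L_B-C\log B$. So \eqref{eq:crude} gives $D(u^\circ)\le e^{-L_B}B^{C}$. Thus $d=D(u^\circ)/B$ equals $\exp(-L_B+O(\log B))$. Equation \eqref{eq:circ} says that $\delta-\epsilon^\circ=(1-\epsilon^\circ)d$, that is,
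\[
1-\rho^\circ=\frac{1-\delta}{\delta}\cdot\frac{d}{1-d}.
\]
By Theorem \ref{thm:main}, $1-\rho^*=(1+O(e^{-cK}))(1-\rho^\circ)$, which completes the proof.

\end{document}
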